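# Feedback Graphs, Eluder Dimension, and the Four Rates of Contextual Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the growth of the minimax regret against an adaptive adversary, up to constant factors, for every policy class and every finite feedback graph. For classes with at least two policies, exactly four rates occur: $\sqrt T$, $\sqrt{T\log T}$, $T^{2/3}$ and $T$. The first two are separated by an eluder dimension that depends on the graph. In particular, under bandit feedback every infinite policy class has regret $\Omega(\sqrt{T\log T})$. In apple tasting, the logarithm can be removed for some infinite classes, and we identify them. The upper bounds rest on a horizon-free maximal inequality for martingales indexed by a Littlestone class, in which each policy is charged only for the variance of the actions that it plays or observes.

**Keywords:** Contextual Bandits, Feedback Graphs, Apple Tasting, Littlestone Dimension, Chaining

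## 1 Introduction

An online prediction problem can be hard because its benchmark is rich, or because its feedback is scarce. Each source of difficulty is well understood when the other is absent.

Under full information, the richness of a class is measured by its Littlestone dimension $d$ (Littlestone, 1988; Daniely et al., 2015). Ben-David et al. (2009) simulated the class with about $T^d$ experts and obtained regret $O(\sqrt{dT\log T})$ over $T$ rounds. The logarithm turned out to be an artifact of that simulation. Alon et al. (2021) removed it by chaining with fractional covers. Their method was extended to real-valued classes by Block et al. (2021), and to arbitrary label spaces by Ashkezari and Ben-David (2026).

Without contexts, scarce feedback is conveniently described by a graph that records which actions reveal which losses (Mannor and Shamir, 2011). Alon et al. (2015) showed that the regret is then of order $\sqrt T$, $T^{2/3}$ or $T$, up to logarithms, according to the observability of the graph.

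When both difficulties are present, the standard method is still to run a version of EXP4 (Auer et al., 2002) on the simulating experts. For a fixed class of finite Littlestone dimension, this places the regret between $\sqrt T$ and $\sqrt{T\log T}$, both in bandit classification (Daniely and Helbertal, 2013) and in apple tasting (Helmbold et al., 2000; Raman et al., 2024). The same gap appears in the self-directed model of Devale et al. (2026). Lower bounds for bandits with expert advice (Seldin and Lugosi, 2016; Chase et al., 2025) use experts built for the purpose, so they do not give the rate of a prescribed class. We ask for which classes, and under which feedback, the logarithm can be removed. We answer this completely for adaptive adversaries.

We first define the game. Fix $K\ge2$ actions, a context space $\mathcal X$, a class $\Pi\subseteq[K]^{\mathcal X}$ with $|\Pi|\ge2$, and a directed graph $G$ on $[K]$ that may have loops. We write $a\to b$ for an edge and say that $a$ *observes* $b$. In round $t$, the adversary uses the past, including the learner's actions, to choose $x_t\in\mathcal X$ and $\ell_t\in[0,1]^K$. The learner sees $x_t$, draws an action $I_t$, and is shown $\ell_t(b)$ for exactly those $b$ with $I_t\to b$. The minimax regret is

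$$
R_T(\Pi,G)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\left[\sum_{t=1}^T\ell_t(I_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t))\right].
$$

Full information is the complete graph with loops, and bandit feedback is the graph with only loops. In apple tasting the actions are $0$ and $1$, action $1$ observes both, and action $0$ observes nothing.

Our contributions, in the order in which they appear, are as follows.

1. We define an eluder dimension $m$ of the pair $(\Pi,G)$ and prove that, for every class and graph,
$$R_T(\Pi,G)\gtrsim\sqrt{T\log(1+\min\{m,T\})}.$$

2. We introduce an offset complexity $\mathfrak D$, a supremum over martingales of arbitrary length, and prove by chaining that
$$\mathfrak D\lesssim d\log\big(K(1+m/d)\big).$$

3. We construct a learner from any bound on $\mathfrak D$. Under a local observability condition that covers the three examples above, it gives
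$$R_T(\Pi,G)\lesssim\sqrt{KTd\log\big(K(1+\min\{m,T\}/d)\big)}.$$

4. We deduce the rate of every pair $(\Pi,G)$. As special cases we obtain trichotomies for contextual bandits, bandit multiclass classification and agnostic apple tasting.

**Notation.** For $V\subseteq\Pi$, let $V(x)=\{\pi(x):\pi\in V\}$. A Littlestone tree is a complete binary tree with a context at each internal node and two distinct actions on the edges leaving that node. It is shattered by $\Pi$ if every path agrees with some policy. We let $d=\mathrm{Ldim}(\Pi)\ge1$ be the supremum of the depths of shattered trees. Randomized strategies have finite support, so no questions of measurability arise. The symbols $\lesssim$, $\gtrsim$ and the letter $C$ involve only universal constants. Constants in $\Theta(\cdot)$ may depend on $\Pi$ and $G$.

## 2 Eluder Dimension and Lower Bounds

The polynomial order of the regret is governed by observability, as it is without contexts (Bartók et al., 2014; Alon et al., 2015). Only actions on which policies disagree are relevant.

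**Definition 1.** Two distinct actions form a *contested pair* if both belong to $\Pi(x)$ for some $x$. We call $(\Pi,G)$ *observable* if each member of every contested pair is observed by some action. We call it *locally observable* if each member of every contested pair is observed by a member of that pair.

The following bounds adapt arguments of Ben-David et al. (2009) and Alon et al. (2015). They are proved in Appendix D.

**Lemma 2.**

1. *We always have $R_T\gtrsim\sqrt{T\min\{d,T\}}$.*
2. *If $(\Pi,G)$ is not locally observable, then $R_T\gtrsim T^{2/3}$.*
3. *If $(\Pi,G)$ is not observable, then $R_T\gtrsim T$.*

To detect a logarithm we need an ordered notion. The question is whether a learner who plays $a$ finds out that $b$ would have been better.

**Definition 3.** An ordered pair $(a,b)$ of distinct actions is *blind* unless both $a\to a$ and $a\to b$. Let $B(G)$ be the set of blind pairs.

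For any set $B$ of ordered pairs of distinct actions, a *$B$-eluder sequence* of length $n$ consists of contexts $x^1,\dots,x^n$, pairs $(a^i,b^i)\in B$, and policies $\pi^1,\dots,\pi^{n+1}\in\Pi$ such that

$$
\pi^i(x^i)=b^i\quad\text{for } i\le n,\qquad \pi^j(x^i)=a^i\quad\text{for } i<j\le n+1 .
$$

Let $\mathrm{Edim}_B(\Pi)$ be the supremum of these lengths. Unless stated otherwise, $m=\mathrm{Edim}_{B(G)}(\Pi)$.

Under full information no pair is blind, so $m=0$. Under bandit feedback all pairs are blind, and $m$ is the policy version of the eluder dimension (Russo and Van Roy, 2013; Foster et al., 2021; Hanneke, 2024). In apple tasting the only blind pair is $(0,1)$.

**Theorem 4.** *For all $\Pi$, $G$ and $T$,*

$$R_T(\Pi,G)\gtrsim\sqrt{T\log(1+\min\{m,T\})}.$$

The full proof is in Appendix A. The idea is as follows.

*Sketch.* The adversary moves along an eluder sequence of length $n$. At $x^i$, the action $b^i$ is secretly better than $a^i$ with probability $1/n$. The losses are tuned so that the posterior probability of this event is $s/M$, where the integer $s$ takes a simple random walk step each time the learner leaves $a^i$. The adversary advances to the next context when $s=0$ and stops when $s=M$.

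Until then, every round costs the learner about $1/M$, and every step of the walk costs a further $1/s$. The latter is the drift of $s\log s$, so bringing the game to a stop costs about $M\log n$. The regret is therefore of order at least $\min\{T/M,\,M\log n\}$. $\square$

The gap between the two actions depends on what the learner has seen, so this adversary is adaptive. Proposition 13 shows that the theorem is false for oblivious adversaries.

## 3 Offset Complexity and Chaining

Importance-weighted loss estimates have large variance on rarely observed actions. A learner can afford to compensate each policy for the variance of its own action, and of the actions that it would have revealed. It cannot afford to compensate every policy for the largest variance. We therefore use a version of the offset Rademacher complexity (Rakhlin and Sridharan, 2014) in which the offset depends on the action.

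**Definition 5.** Let $x$ be a context, $P$ a finitely supported law on $[-1,1]^{\Pi(x)}$, and $v\in[0,\infty)^{\Pi(x)}$. The triple $(x,P,v)$ is *$B$-admissible* if

$$
\mathbb E_{\zeta\sim P}\,\zeta(b)^2\le v(a)\qquad\text{for all }a,b\in\Pi(x)\text{ with }(a,b)\notin B .
$$

This includes the case $a=b$. A *$B$-admissible process* runs for a finite number $n\ge0$ of steps. At step $t$ it selects an admissible triple $(x_t,P_t,v_t)$ as a function of the past, draws $\zeta_t\sim P_t$, and then draws an independent uniform sign $\varepsilon_t$. The *offset complexity* is

$$
\mathfrak D_B(\Pi)=\sup\ \mathbb E\max_{\pi\in\Pi}\sum_{t=1}^n\Big(\varepsilon_t\zeta_t(\pi(x_t))-v_t(\pi(x_t))\Big),
$$

where the supremum is over admissible processes of all lengths.

For finite classes, an exponential moment suffices (Appendix D).

**Lemma 6.** *For every $B$, we have $\mathfrak D_B(\Pi)\le\log|\Pi|$.*

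For an infinite class, neither the number of steps nor their total variance is bounded. A cover of fixed radius therefore need not be finite. Nevertheless, the following holds.

**Theorem 7.** *Let $B$ be any set of ordered pairs of distinct actions. If $d$ and $m=\mathrm{Edim}_B(\Pi)$ are finite, then*

$$\mathfrak D_B(\Pi)\lesssim d\log\big(K(1+m/d)\big).$$

For independent data, a similar replacement of $\log n$ by the logarithm of a disagreement parameter appears in Giné and Koltchinskii (2006) and Hanneke (2016). Our proof, in Appendix B, uses three existing ideas. We approximate policies by randomly generated predictors, as in the fractional covers of Alon et al. (2021). We chain these predictors using their quadratic variation along the realized path, as in Block et al. (2021). We stop the chain early on large increments, as in Ossiander (1987). The new ingredient is the first level of the chain, which confines all later levels to a set of controlled variance.

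*Sketch.* Let $\pi^*$ attain the maximum, and let $W$ be its expected total offset. We maintain a version space by revealing $\pi^*(x_t)$ in randomly sampled rounds. The sampling probability is the variance of the actions that the version space still allows.

In each round, either the offset of $\pi^*$ controls this variance, or sampling the round extends an eluder sequence. The total allowed variance is thus at most $m+KW$ in expectation.

We then approximate $\pi^*$ within the allowed actions, sampling $4^k$ times more often at level $k$. All labels revealed at one level can be described by at most $d$ corrections to the Standard Optimal Algorithm. Hence $m+KW$ enters the description length only through a logarithm, and the offset absorbs the dependence on $W$. $\square$

## 4 Offset Complexity and Upper Bounds

A bound on the offset complexity can play the role that $\log|\Pi|$ plays in the analysis of EXP4.

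**Proposition 8.** *Let $D>0$.*

1. *If $(\Pi,G)$ is locally observable and $\mathfrak D_{B(G)}(\Pi)\le D$, then $R_T\le19\sqrt{KDT}$.*
2. *If $(\Pi,G)$ is observable and $\mathfrak D_{\varnothing}(\Pi)\le D$, then $R_T\le18(KD)^{1/3}T^{2/3}$.*

The learner, given in Appendix C, plays a subgradient of the value function of Definition 5. Such value functions go back to Pisier (1975), and are used for full-information learning by Foster et al. (2018). We add a variance bonus to the estimates, as in Auer et al. (2002). We make no claim of computational efficiency.

Combining the preceding results gives the following bounds. The details are in Appendix D.

**Theorem 9.** *Suppose that $(\Pi,G)$ is locally observable and $d\le T$. With $m_T=\min\{m,T\}$,*

$$
\sqrt{T\big(d+\log(1+m_T)\big)}\ \lesssim\ R_T(\Pi,G)\ \lesssim\ \sqrt{KTd\log\big(K(1+m_T/d)\big)}.
$$

*For two-armed bandit feedback and for apple tasting, and for all integers $m,T\ge d\ge1$, some class with Littlestone dimension at most $d$ and eluder dimension at most $m$ attains the upper bound up to a universal constant.*

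For fixed $K$ and $d$, both sides have order $\sqrt{T\log(2+m_T)}$. The logarithm grows with the horizon until the horizon reaches the eluder dimension, and then it stops growing.

## 5 Minimax Rates of Contextual Online Learning

We can now classify all problems.

**Theorem 10.** *For every finite feedback graph $G$ and every class with $|\Pi|\ge2$, as $T\to\infty$,*

$$
R_T(\Pi,G)=
\begin{cases}
\Theta(\sqrt T) & \text{if } d<\infty,\ (\Pi,G)\text{ is locally observable, and } m<\infty,\\
\Theta(\sqrt{T\log T}) & \text{if } d<\infty,\ (\Pi,G)\text{ is locally observable, and } m=\infty,\\
\Theta(T^{2/3}) & \text{if } d<\infty \text{ and } (\Pi,G)\text{ is observable but not locally observable},\\
\Theta(T) & \text{otherwise.}
\end{cases}
$$

*Proof.* Theorem 9 gives the first two cases. Lemma 2 gives the lower bounds in the last two, and $R_T\le T$ always holds. Since $\mathrm{Edim}_\varnothing(\Pi)=0$, Theorem 7 and Proposition 8(2) give $R_T\lesssim(Kd\log K)^{1/3}T^{2/3}$ in the third case. $\square$

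Under bandit feedback the criterion is particularly simple. We say that the adversary uses *label losses* if each loss vector has the form $\ell_t(a)=\mathbf 1\{a\ne y_t\}$ for some $y_t\in[K]$.

**Corollary 11.** *Under bandit feedback, the minimax regret is $\Theta(\sqrt T)$ if $\Pi$ is finite, $\Theta(\sqrt{T\log T})$ if $\Pi$ is infinite and $d<\infty$, and $\Theta(T)$ if $d=\infty$. For $K\ge3$ the same holds with label losses, that is, for agnostic bandit multiclass classification.*

In apple tasting, the logarithm can also be removed for some infinite classes.

**Corollary 12.** *In apple tasting, with general losses or with label losses, the minimax regret is $\Theta(\sqrt T)$ if $m<\infty$, $\Theta(\sqrt{T\log T})$ if $m=\infty$ and $d<\infty$, and $\Theta(T)$ if $d=\infty$.*

This is an agnostic counterpart of the realizable trichotomy of Raman et al. (2024). For example, let $\Pi_1$ consist of the indicators of subsets of $\mathbb N$ of size at most one. It has $d=1$ and $m=\infty$, so its rate is $\sqrt{T\log T}$. The class $\{1-\pi:\pi\in\Pi_1\}$ has $m=1$, so its rate is $\sqrt T$.

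Finally, we consider oblivious adversaries. All of our upper bounds apply to them, as does Lemma 2. Only the second case of Theorem 10 can change, and it does.

**Proposition 13.** *In apple tasting with label losses, some learner has expected regret at most $2\sqrt T$ with respect to $\Pi_1$ on every sequence fixed in advance.*

Adaptivity thus costs a factor of order $\sqrt{\log T}$ already for a class of Littlestone dimension one. We leave open the exact oblivious rates of the other classes in the second case of Theorem 10.

## Appendix A. Proof of Theorem 4

If $m<2$ or $T<16$, the claim follows from Lemma 2(1). Otherwise set

$$
n=\min\{m,\lfloor T^{1/4}\rfloor\}\ge2,\qquad h=\Big\lfloor \tfrac1n\sqrt{T/\log_2n}\Big\rfloor,\qquad M=nh .
$$

Since $n^2\log_2n\le T$, we have $h\ge1$, and therefore

$$
\tfrac12\sqrt{T/\log_2n}\le M\le\sqrt{T/\log_2n}\le\sqrt T. \tag{1}
$$

Fix a $B(G)$-eluder sequence of length $n$.

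**Hiding a sign.** For each blind pair $(a,b)$ we use two laws $Q_{+1},Q_{-1}$ on loss vectors. For a constant $\beta>0$ and each $g\in\{\pm1\}$, they satisfy:

- (H1) The feedback from playing $a$ has the same law under $Q_{+1}$ and $Q_{-1}$.
- (H2) $\mathbb E_{Q_g}[\ell(a)-\ell(b)]=\beta g$.
- (H3) $\mathbb E_{Q_g}[\ell(c)]\ge\mathbb E_{Q_g}[\ell(b)]$ for every $c\ne a$.

Point masses suffice, with $\beta=1/2$. If $a\not\to b$, take $\ell(a)=1/2$ and $\ell(b)=(1-g)/2$. Otherwise $a\not\to a$, and we take $\ell(a)=(1+g)/2$ and $\ell(b)=1/2$. In both cases all other actions have loss $1$.

**The adversary.** Draw independent hidden bits $\theta_1,\dots,\theta_n$, each equal to $1$ with probability $1/n$. The adversary keeps an index $i$ and a counter $s$, starting from $i=1$ and $s=h$. While it is active, it plays each round as follows.

1. Present $x^i$, and draw $\xi\in\{\pm1\}$ according to
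$$
\mathbb P(\xi=y\mid\theta_i=1)=\frac{s+y}{2s},\qquad \mathbb P(\xi=y\mid\theta_i=0)=\frac{M-s-y}{2(M-s)}.
$$
2. Using fresh randomness, set $g=-1$ with probability $1/(3s)$, and set $g=\xi$ otherwise. Draw the loss vector from the law $Q_g$ of the pair $(a^i,b^i)$.
3. If $I_t\ne a^i$, call the round a *probe* and replace $s$ by $s+\xi$.
4. If $s=M$, halt. If $s=0$ and $i=n$, halt. If $s=0$ and $i<n$, increase $i$ by one and reset $s=h$.

After halting, the adversary uses label losses with independent uniform labels. All actions then have the same expected loss.

**The posterior.** Let $\mathcal G_t$ be generated by the learner's actions and observations through round $t$, together with $(\xi,g)$ in the probes among these rounds. The index, the counter and the halting decision are adapted to this filtration. We claim that before each active round,

$$
\mathbb P(\theta_i=1\mid\mathcal G_{t-1})=s/M. \tag{2}
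$$

When index $i$ is entered, $\theta_i$ has not yet been used and $h/M=1/n$, so (2) holds. Suppose it holds before round $t$. Given $\mathcal G_{t-1}$, the action $I_t$ is independent of $(\theta_i,\xi,g,\ell_t)$. By (H1), playing $a^i$ leaves the posterior unchanged. Moreover,

$$
\mathbb P(\xi=y\mid\mathcal G_{t-1})=\frac{s+y}{2M}+\frac{M-s-y}{2M}=\frac12 .
$$

By Bayes' rule, seeing $\xi$ changes the posterior to $(s+\xi)/M$. Given $\xi$, neither $g$ nor the loss vector carries further information about $\theta_i$. This proves (2).

Since $\mathbb E[\xi\mid\mathcal G_{t-1},\theta_i=1]=1/s$, we obtain

$$
\mathbb E[g\mid\mathcal G_{t-1}]=-\frac1{3s},\qquad
\mathbb E[\theta_i g\mid\mathcal G_{t-1}]=\frac sM\left(\Big(1-\frac1{3s}\Big)\frac1s-\frac1{3s}\right)\ge\frac1{3M}. \tag{3}
$$

**The regret.** The counter cannot reach $0$ when $\theta_i=1$. So if $j$ is the last index entered, then $\theta_i=0$ for all $i<j$. We compare the learner with $\pi^j$ if $\theta_j=1$, and with $\pi^{n+1}$ otherwise. In each active round, this policy plays $b^i$ if $\theta_i=1$ and $a^i$ if $\theta_i=0$. The regret of that round is therefore

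$$
\big(\ell_t(I_t)-\ell_t(a^i)\big)+\theta_i\big(\ell_t(a^i)-\ell_t(b^i)\big).
$$

Rounds after halting contribute zero in expectation. Let $\tau\le T$ be the number of active rounds, and let $s_t$ be the counter before round $t$. By (H2), (H3) and (3), every learner has expected regret at least

$$
\frac\beta3\,\mathbb E\Big[\frac\tau M+\sum_{\text{probes }t}\frac1{s_t}\Big]. \tag{4}
$$

Let $f(s)=s\log(s/h)$, with $f(0)=0$. The inequality $\log(1+y)\le y$ gives

$$
\frac{f(s+1)+f(s-1)}2-f(s)\le\frac12\Big(\frac{s+1}s-\frac{s-1}s\Big)=\frac1s\qquad(s\ge1).
$$

In a probe the counter takes a conditionally uniform step. A reset does not change $f$, because $f(0)=f(h)=0$. Hence (4) is at least $\frac\beta3\,\mathbb E Z$, where $Z=\tau/M+f(s_{\rm end})$ and $s_{\rm end}$ is the final counter. There are three cases.

- The adversary halts with $s=0$. Then $Z\ge0$. This requires all hidden bits to vanish, so it has probability at most $(1-1/n)^n<1/2$.
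- It halts with $s=M$. Then $Z\ge M\log n$.
- It never halts. Then $Z\ge T/M-h/e\ge T/(2M)$, since $f\ge-h/e$ and $h\le M\le T/M$.

The expected regret is thus at least $\frac\beta6\min\{M\log n,\ T/(2M)\}$. By (1), this is $\gtrsim\beta\sqrt{T\log n}$. Finally, $\log n\gtrsim\log(1+\min\{m,T\})$. $\square$

## Appendix B. Proof of Theorem 7

Fix a $B$-admissible process. On each of its finitely many trajectories, choose a policy $\pi^*$ that attains the maximum in Definition 5. Write

$$
a_t^*=\pi^*(x_t),\qquad \sigma_t^2(a)=\int\zeta(a)^2\,P_t(d\zeta),\qquad W=\mathbb E\sum_t v_t(a_t^*).
$$

We will prove that

$$
\mathbb E\sum_t\varepsilon_t\zeta_t(a_t^*)\le\frac W2+Cd\Lambda,\qquad \Lambda=\log\Big(K\Big(1+\frac{m+W}d\Big)\Big). \tag{5}
$$

This suffices. Indeed, $\Lambda\le\log(K(1+m/d))+\log(1+W/d)$, and $Cd\log(1+W/d)\le W/2+C'd$ for a universal $C'$. Subtracting $W$ and using $K\ge2$ gives the theorem.

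**Codes.** For nonempty $V\subseteq\Pi$, let $\mathrm{SOA}(V,x)$ be an action $a\in V(x)$ that maximizes $\mathrm{Ldim}\{\pi\in V:\pi(x)=a\}$, with a fixed rule for ties. Restricting $V$ to any other action in $V(x)$ strictly lowers its dimension. Otherwise, two shattered trees of depth $\mathrm{Ldim}(V)$ could be joined at $x$ to form a deeper one.

A *code* is a partial function $c$ from the positive integers to $[K]$ whose domain has at most $d$ elements. Given a rule for sampling rounds, the *run* of $c$ starts from $V=\Pi$. In round $t$ it *guesses* $\mathrm{SOA}(V,x_t)$. If $t$ is the $j$th sampled round, the run also assigns it a *label*. The label is $c(j)$ if this is defined and belongs to $V(x_t)$, and is the guess otherwise. The run then restricts $V$ to the policies that agree with the label. In particular, $V$ is never empty.

**Lemma 14.** *There is a distribution $\nu$ on codes such that every code with domain in $\{1,\dots,N\}$ satisfies*

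$$\log\frac1{\nu(c)}\le\psi(N):=2d\log\big(eK(1+2N/d)\big).$$

*Proof.* At most $(eK2^j)^d$ codes have domain in $\{1,\dots,2^jd\}$. Choose $j\ge0$ with probability $2^{-j-1}$, and then choose one of these codes uniformly. The least $j$ with $2^jd\ge N$ satisfies $2^j\le1+2N/d$. For this $j$,

$$\log(1/\nu(c))\le\log2^{j+1}+d\log(eK2^j)\le2d\log(eK2^j).\qquad\square$$

**Lemma 15.** *Let $\mu$ be a distribution with full support on a countable set. Suppose that $\mathbb Ee^{Y_c}\le1$ for each $c$ in this set. For any random index $c^*$ such that $Y_{c^*}$ is integrable,*

$$\mathbb EY_{c^*}\le\mathbb E\log(1/\mu(c^*)).$$

*Proof.* We have $Y_{c^*}+\log\mu(c^*)\le\log\sum_c\mu(c)e^{Y_c}$. The right side has nonpositive expectation by Jensen's inequality. $\square$

**The levels.** Given codes $c_0,c_1,\dots$, we define one run at each level $k\ge0$. Let $V_t$ be the version space of level $0$ before round $t$, and put

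$$
A_t=V_t(x_t),\qquad s_t=\max_{a\in A_t}\zeta_t(a)^2,\qquad w_t=\int\max_{a\in A_t}\zeta(a)^2\,P_t(d\zeta).
$$

Both $s_t$ and $w_t$ lie in $[0,1]$. Define the sampling probabilities

$$
p_t^0=\max\{w_t,s_t\},\qquad p_t^k=\min\{1,4^ks_t\}\quad(k\ge1).
$$

Level $k$ samples round $t$ if $\omega_t^k<p_t^k$. Here the *coins* $\omega_t^k$ are uniform on $[0,1]$, independent of each other and of the process.

Let $\hat a_t^0\in A_t$ be the guess of level $0$. For $k\ge1$, let $\hat a_t^k$ be the guess of level $k$ if it belongs to $A_t$, and let $\hat a_t^k=\hat a_t^0$ otherwise. Level $k$ depends on the codes only through $c_0$ and $c_k$.

For fixed codes and coins, $A_t$, $w_t$ and all $\hat a_t^k$ are determined before $\zeta_t$ is drawn. Likewise, $s_t$ is determined before $\varepsilon_t$ is drawn. All exponential moment bounds below are computed for fixed codes.

The *truthful runs* use the same rules and coins, but label every sampled round with $a_t^*$. Each keeps $\pi^*$ in its version space, so it guesses wrongly in at most $d$ sampled rounds. The positions and labels of these rounds form a code $c_k^*$. By induction on $t$, the runs of $c_0^*,c_1^*,\dots$ coincide with the truthful runs.

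Except in the exponential moment bounds, all quantities from now on refer to the truthful runs. In particular, $a_t^*\in A_t$.

**Step 1: errors.** Condition on the whole trajectory of the process, which fixes $\pi^*$. Then $p_t^k$, $A_t$ and the guesses in round $t$ depend only on coins from earlier rounds. So for any events $F_t$ determined by the trajectory and the coins before round $t$,

$$
\mathbb E\sum_tp_t^k\mathbf 1_{F_t}=\mathbb E\,\big|\{t:\ t\text{ is sampled at level }k\text{ and }F_t\text{ occurs}\}\big|. \tag{6}
$$

A correct guess belongs to $A_t$, so $\hat a_t^k\ne a_t^*$ implies that level $k$ guessed wrongly. Thus

$$
\mathbb E\sum_tp_t^k\,\mathbf 1\{\hat a_t^k\ne a_t^*\}\le d\qquad(k\ge0). \tag{7}
$$

**Step 2: total variance.** Call round $t$ *blind* if $(a_t^*,b)\in B$ for some $b\in A_t$. For such a round, choose a policy in $V_t$ that plays $b$ at $x_t$. It agrees with $\pi^*$ in all earlier rounds sampled at level $0$. The blind rounds sampled at level $0$ therefore form a $B$-eluder sequence, with $\pi^*$ as its last policy. There are at most $m$ of them.

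By (6) and $w_t\le p_t^0$, blind rounds contribute at most $m$ to $\mathbb E\sum_tw_t$. In any other round, admissibility gives

$$w_t\le\sum_{b\in A_t}\sigma_t^2(b)\le Kv_t(a_t^*).$$

Hence

$$
\mathbb E\sum_tw_t\le m+KW. \tag{8}
$$

**Step 3: description lengths.** Let $N_k=\mathbb E\sum_tp_t^k$ be the expected number of rounds sampled at level $k$. Let $H_k=\mathbb E\log(1/\nu(c_k^*))$. Lemma 14 and the concavity of $\psi$ give $H_k\le\psi(N_k)$.

Since $e^s\le1+2s$ on $[0,1]$, every fixed code $c_0$ satisfies $\mathbb E\exp\big(\sum_t(s_t-2w_t)\big)\le1$. Lemma 15 gives

$$\mathbb E\sum_ts_t\le2\,\mathbb E\sum_tw_t+H_0.$$

Together with (8) and $p_t^0\le w_t+s_t$, this yields $N_0\le3(m+KW)+\psi(N_0)$. Now $N_0$ is finite and $\psi(N)\le N/2+Cd\log K$, so

$$N_0\le6(m+KW)+Cd\log K.$$

Also $p_t^k\le4^kp_t^0$, so $N_k\le4^kN_0$. We conclude that

$$
H_k\le Cd(\Lambda+k)\qquad(k\ge0). \tag{9}
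$$

**Step 4: the chain.** If $s_t>0$, let $\kappa_t$ be the largest $k\ge0$ with $4^ks_t\le1$. If $s_t=0$, let $\kappa_t=0$. The process has finitely many trajectories, so the $\kappa_t$ are uniformly bounded. Decompose

$$
\zeta_t(a_t^*)=\zeta_t(\hat a_t^0)+\sum_{k\ge1}\delta_t^k+\rho_t,
$$

where

$$
\delta_t^k=\mathbf 1\{k\le\kappa_t\}\big(\zeta_t(\hat a_t^k)-\zeta_t(\hat a_t^{k-1})\big),\qquad \rho_t=\zeta_t(a_t^*)-\zeta_t(\hat a_t^{\kappa_t}).
$$

We bound the three parts in turn.

*The first term.* Since $\cosh y\le1+y^2$ for $|y|\le1$, every fixed $c_0$ satisfies

$$\mathbb E\exp\sum_t\Big(\tfrac12\varepsilon_t\zeta_t(\hat a_t^0)-\tfrac14\sigma_t^2(\hat a_t^0)\Big)\le1 .$$

In the truthful run, $\sigma_t^2(\hat a_t^0)\le v_t(a_t^*)+p_t^0\mathbf 1\{\hat a_t^0\ne a_t^*\}$. By Lemma 15 and (7),

$$
\mathbb E\sum_t\varepsilon_t\zeta_t(\hat a_t^0)\le\frac{W+d}2+2H_0. \tag{10}
$$

*The links.* For fixed codes, $\delta_t^k$ is determined before $\varepsilon_t$ is drawn. Since $\cosh y\le e^{y^2/2}$,

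$$\mathbb E\exp\sum_t\Big(2^k\varepsilon_t\delta_t^k-\tfrac12\,4^k(\delta_t^k)^2\Big)\le1 .$$

Both actions in $\delta_t^k$ belong to $A_t$, so $(\delta_t^k)^2\le4s_t$. If $\delta_t^k\ne0$, then $4^ks_t\le1$, and at least one of the two actions differs from $a_t^*$. Therefore

$$
4^k(\delta_t^k)^2\le4p_t^k\,\mathbf 1\{\hat a_t^k\ne a_t^*\}+16p_t^{k-1}\mathbf 1\{\hat a_t^{k-1}\ne a_t^*\}.
$$

By (7), the expected sum of the right side is at most $20d$. Apply Lemma 15 to the codes at the levels in $\{0,k-1,k\}$, with a product of copies of $\nu$. This gives

$$
\mathbb E\sum_t\varepsilon_t\delta_t^k\le2^{-k}\big(10d+H_0+H_{k-1}+H_k\big). \tag{11}
$$

*The remainder.* If $s_t=0$, then $\rho_t=0$. If $s_t>0$ and $\kappa_t=k$, then $p_t^k>1/4$ and $|\rho_t|\le2^{1-k}\mathbf 1\{\hat a_t^k\ne a_t^*\}$. By (7),

$$
\mathbb E\sum_t|\rho_t|\le\sum_{k\ge0}2^{3-k}d=16d. \tag{12}
$$

Add (10), (12) and the sum of (11) over $k\ge1$. Substituting (9) proves (5). $\square$

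## Appendix C. Proof of Proposition 8

Take $B=B(G)$ in part 1 and $B=\varnothing$ in part 2. We may assume $KD\le T$, since otherwise both bounds exceed $T$.

**The potential.** For a bounded function $u:\Pi\to\mathbb R$, define

$$
U(u)=\sup\ \mathbb E\sup_{\pi\in\Pi}\Big(u(\pi)+\sum_t\big(\varepsilon_t\zeta_t-v_t\big)(\pi(x_t))\Big),
$$

where the outer supremum is over $B$-admissible processes. Then $\sup u\le U(u)\le\sup u+D$. The function $U$ is convex and monotone, and $U(u+c)=U(u)+c$ for constants $c$.

For $z\in\mathbb R^{\Pi(x)}$, let $z[x]$ denote the function $\pi\mapsto z(\pi(x))$. Every admissible triple $(x,P,v)$ satisfies

$$
\mathbb E\,U\big(u+(\varepsilon\zeta-v)[x]\big)\le U(u). \tag{13}
$$

To see this, take the triple as the first step of a process. After each of its finitely many outcomes, continue with a nearly optimal process. Pad these continuations to a common length with steps in which $\zeta=v=0$.

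**Lemma 16.** *For all $u$ and $x$, there is a distribution $q$ on $\Pi(x)$ such that, whenever $\|z\|_\infty\le1$,*

$$U(u+z[x])\le U(u)+\langle q,z\rangle+2\|z\|_\infty^2 .$$

*Proof.* Let $q$ be a subgradient at $0$ of the finite convex function $\phi(z)=U(u+z[x])$. Monotonicity gives $q\ge0$. The identity $U(u+c)=U(u)+c$ gives $\sum_aq(a)=1$.

Apply (13) with $\zeta=z$ and with $v$ constantly equal to $\|z\|_\infty^2$. This gives

$$\phi(z)+\phi(-z)\le2\phi(0)+2\|z\|_\infty^2.$$

The claim follows because $\phi(-z)\ge\phi(0)-\langle q,z\rangle$. $\square$

**The learner.** Fix parameters with $0<\eta\le1/8$ and $2\eta K\le\gamma\le1$, and set $u_0=0$. If $|\Pi(x_t)|=1$, the learner plays that action and changes nothing. Such rounds have no regret, and we omit them from the sums below. In any other round it proceeds as follows.

1. Let $q_t$ be given by Lemma 16 for $u_{t-1}$ and $x_t$.
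2. Draw $I_t$ from $p_t=(1-\gamma)q_t+\gamma\lambda_t$. Here $\lambda_t$ is uniform on $\Pi(x_t)$ in part 1, and uniform on $[K]$ in part 2.
3. Let $r_t$ maximize $p_t$ over $\Pi(x_t)$, with a fixed rule for ties. For $b\in\Pi(x_t)$, put
$$
O_t(b)=\sum_{a:\,a\to b}p_t(a),\qquad \hat\ell_t(b)=\frac{\ell_t(b)\mathbf 1\{I_t\to b\}}{O_t(b)},\qquad \hat g_t(b)=\hat\ell_t(r_t)-\hat\ell_t(b).
$$
4. Set $v_t(a)=4\eta^2/p_t(a)$ in part 1, and $v_t(a)=4\eta^2K/\gamma$ in part 2. Update
$$u_t=u_{t-1}+(\eta\hat g_t+v_t)[x_t].$$

The observability assumptions ensure that $O_t(b)>0$. Let $\mathbb E_t$ denote expectation given the past and $(x_t,\ell_t)$. Then $\mathbb E_t\hat g_t=g_t$, where $g_t(b)=\ell_t(r_t)-\ell_t(b)\in[-1,1]$. In both parts, $0\le v_t\le4\eta^2K/\gamma\le2\eta$.

**Admissibility.** Let $\hat g_t'$ be a conditionally independent copy of $\hat g_t$, and let $P_t$ be the law of $\zeta_t=\eta(\hat g_t-\hat g_t')$. We claim that $(x_t,P_t,v_t)$ is $B$-admissible.

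The coordinate $\zeta_t(r_t)$ vanishes. For $b\ne r_t$, put $o(b)=\min\{O_t(b),O_t(r_t)\}$. The estimates $\hat\ell_t$ are nonnegative, so $|\hat g_t(b)|\le1/o(b)$ and $\mathbb E_t\hat g_t(b)^2\le2/o(b)$. Hence

$$
|\zeta_t(b)|\le2\eta/o(b),\qquad \mathbb E_t\zeta_t(b)^2\le4\eta^2/o(b). \tag{14}
$$

In part 2 we have $o(b)\ge\gamma/K\ge2\eta$, which proves the claim.

In part 1 we have $p_t\ge\gamma/K\ge2\eta$ on $\Pi(x_t)$. By (14), it suffices to show that $o(b)\ge p_t(a)$ whenever $a,b\in\Pi(x_t)$, $b\ne r_t$ and $(a,b)\notin B$. For any $a\in\Pi(x_t)\setminus\{r_t\}$, the pair $\{a,r_t\}$ is contested and $p_t(r_t)\ge p_t(a)$. Local observability therefore gives

$$
O_t(a)\ge p_t(a),\qquad O_t(r_t)\ge p_t(a). \tag{15}
$$

This settles the case $a=b$. If $a\ne b$, then $(a,b)$ is not blind, so $a\to b$ and $a\to a$. The first edge gives $O_t(b)\ge p_t(a)$. The inequality $O_t(r_t)\ge p_t(a)$ follows from (15) when $a\ne r_t$, and from the loop when $a=r_t$. This proves the claim.

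**The regret.** The law $P_t$ is symmetric. Jensen's inequality in $\hat g_t'$, followed by (13), shows that for every bounded $u$ and either sign,

$$
\mathbb E_tU\big(u+(\pm\eta(\hat g_t-g_t)-v_t)[x_t]\big)\le U(u). \tag{16}
$$

Use (16) with the plus sign at $u=u_{t-1}+(\eta g_t+2v_t)[x_t]$. Since $\|\eta g_t+2v_t\|_\infty\le5\eta\le1$, Lemma 16 then gives

$$
\mathbb E_tU(u_t)\le U(u_{t-1})+\eta\langle q_t,g_t\rangle+2\langle q_t,v_t\rangle+50\eta^2. \tag{17}
$$

For the analysis, also define

$$u_t'=\sum_{s\le t}\big(\eta(g_s-\hat g_s)-v_s\big)[x_s].$$

By (16) with the minus sign, $\mathbb EU(u_T')\le U(0)\le D$. Moreover,

$$
\eta\max_\pi\sum_tg_t(\pi(x_t))=\sup(u_T+u_T')\le U(u_T)+U(u_T').
$$

We also have $\mathbb E_t\ell_t(I_t)\le\langle q_t,\ell_t\rangle+\gamma$, and $\langle q_t,\ell_t\rangle-\ell_t(b)=g_t(b)-\langle q_t,g_t\rangle$ for all $b\in\Pi(x_t)$. Summing (17) therefore bounds the expected regret by

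$$
\frac{2D}\eta+\gamma T+50\eta T+\frac2\eta\,\mathbb E\sum_t\langle q_t,v_t\rangle. \tag{18}
$$

For part 1, take $\eta=\frac14\sqrt{D/(KT)}\le1/(4K)$ and $\gamma=2\eta K\le1/2$. Then $q_t\le2p_t$, so $\langle q_t,v_t\rangle\le8K\eta^2$. Thus (18) is at most $2D/\eta+43K\eta T\le19\sqrt{KDT}$.

For part 2, take $\gamma=(KD/T)^{1/3}$ and $\eta=\gamma^2/(4K)$. The four terms of (18) are at most $8\gamma T$, $\gamma T$, $7\gamma T$ and $2\gamma T$. These add up to $18(KD)^{1/3}T^{2/3}$. $\square$

## Appendix D. Miscellaneous Proofs

**Proof of Lemma 2.** For part 1, take a shattered tree of depth $d'=\min\{d,T\}$ and let $k=\lfloor T/d'\rfloor$. Present the context at the current node $k$ times. Use label losses, with independent labels drawn uniformly from the node's two actions. Then follow the edge of the more frequent label. In any leftover rounds, use uniform labels from $[K]$.

Within these blocks, the learner's expected loss is at least $1/2$ per round. Compare it with a policy that agrees with the resulting path. By Khintchine's inequality, the expected regret is at least

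$$\frac{d'}2\,\mathbb E\Big|\sum_{i\le k}\varepsilon_i\Big|\ge\frac{d'}2\sqrt{k/2}\ge\frac14\sqrt{d'T}.$$

For parts 2 and 3, choose distinct $a,b\in\Pi(x)$ such that neither observes $a$, and always present $x$. Give $b$ loss $1/2$, and give all actions outside $\{a,b\}$ loss $1$. Under $\mathbb P_\pm$, the losses of $a$ are independent Bernoulli variables with mean $1/2\pm\Delta$, where $\Delta\le1/4$.

Let $N$ count the rounds in which $I_t\to a$. Each such round has regret $1/2$ with respect to $b$, the best action under $\mathbb P_+$. So if $\mathbb E_+N\ge1/(32\Delta^2)$, the expected regret is at least $1/(64\Delta^2)$.

Otherwise, the chain rule bounds the relative entropy between the two laws of the learner's history by $16\Delta^2\,\mathbb E_+N\le1/2$. Pinsker's inequality gives

$$\mathbb P_+(I_t\ne b)+\mathbb P_-(I_t\ne a)\ge1/2\qquad\text{for every }t.$$

One of the two expected regrets is then at least $\Delta T/4$. Taking $\Delta=T^{-1/3}/4$ proves part 2. For part 3, choose $a$ to be observed by no action. Then $N=0$, and we take $\Delta=1/4$. $\square$

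**Proof of Lemma 6.** Admissibility and the bound $\cosh y\le1+y^2$ on $[-1,1]$ show that $\exp(\varepsilon_t\zeta_t(a)-v_t(a))$ has conditional mean at most one. So the sum in Definition 5 has exponential moment at most one for each policy. Apply Lemma 15 with the uniform distribution on $\Pi$. $\square$

**Proof of Theorem 9.** Lemma 2(1) and Theorem 4 give the lower bound. If $m\le T$, Theorem 7 and Proposition 8(1) give the upper bound.

If $m>T$, we use the experts of Ben-David et al. (2009) and Daniely et al. (2015). Run each code with domain in $[T]$, sampling every round. Regard it as a policy that maps the history $(x_1,\dots,x_t)$ to the label assigned in round $t$. This gives a class $\Pi'$ with $|\Pi'|\le(eKT/d)^d$.

On every context sequence, each $\pi\in\Pi$ agrees in all rounds with some member of $\Pi'$. Thus $R_T(\Pi,G)\le R_T(\Pi',G)$. All labels belong to $\Pi(x_t)$, so $(\Pi',G)$ is locally observable. Lemma 6 and Proposition 8(1) complete the upper bound.

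For the last assertion, name the actions $0,1$ and let $\mathcal X=[d]\times[n]$ with $n=\lfloor m/d\rfloor$. Take all policies that play $1$ at no more than one point in each row. The contexts on a path of a shattered tree are distinct, so the all-one path shows that the Littlestone dimension is at most $d$. The contexts of an eluder sequence are also distinct, so the eluder dimension is at most $dn\le m$.

Each row carries an eluder sequence of length $n$ for the blind pair $(0,1)$. Run the adversary of Theorem 4 on the rows in turn, for $\lfloor T/d\rfloor$ rounds each, and use uniform labels in any leftover rounds. The comparators can be chosen separately in each row, so the regrets add. Their total is $\gtrsim\sqrt{dT\log(1+\min\{m,T\}/d)}$. $\square$

**Proof of Corollary 11.** Bandit feedback is locally observable, and every ordered pair of distinct actions is blind. It remains to check that $m<\infty$ exactly when $\Pi$ is finite, a fact also noted by Hanneke (2024).

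The policies in an eluder sequence are distinct, so $m\le|\Pi|-1$. Conversely, let $V\subseteq\Pi$ be infinite, and choose $x$ with $|V(x)|\ge2$. Some action $a$ is played at $x$ by infinitely many members of $V$, and some member plays $b\ne a$. Record $(x,a,b)$, restrict $V$ to the policies that play $a$ at $x$, and repeat. This produces eluder sequences of every length.

With label losses the upper bounds remain valid, and the proof of Lemma 2(1) already uses label losses. The proof of Theorem 4 needs only (H1)–(H3). Given $(a,b)$, choose a third action $c$. Under $Q_g$, draw the label from $a,b,c$ with respective probabilities

$$\frac25,\qquad\frac25+\frac g{10},\qquad\frac15-\frac g{10}.$$

All three conditions hold with $\beta=1/10$. $\square$

**Proof of Corollary 12.** Apple tasting is locally observable. The all-zero path of a shattered tree is an eluder sequence for the pair $(0,1)$, so $d\le m$. Theorem 10 now gives the result for general losses. For label losses, take $\ell(0)=(1+g)/2$ and $\ell(1)=(1-g)/2$ in Appendix A. Action $0$ observes nothing, so (H1)–(H3) hold with $\beta=1$. $\square$

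**Proof of Proposition 13.** Let $g_t=2y_t-1$ be the gain of action $1$ over action $0$. The learner keeps a counter $c(x)$ for each context, initially zero. In every round it tosses a coin that lands heads with probability $\gamma=T^{-1/2}$. It plays $1$ exactly when the coin lands heads or $c(x_t)>0$. In that case it replaces $c(x_t)$ by $\max\{0,c(x_t)+g_t\}$.

Truncation at zero can occur only in a round with heads. Writing $c_T$ for the final counters, we obtain

$$
\mathbb E\sum_tg_t\mathbf 1\{I_t=1\}\ge\sum_x\mathbb E\,c_T(x)-\gamma T. \tag{19}
$$

Let $S\ge0$ be the total gain of the best policy over the zero policy. The expected regret is $S$ minus the left side of (19). If $S=0$, it is at most $\gamma T$.

Otherwise, let $x$ be the context at which the best policy plays $1$. For $0\le j<S$, let $t_j$ be the last round in which the running sum of gains at $x$ moves from $j$ to $j+1$. From then on, this sum stays above $j$. If the coin lands heads in round $t_j$, the counter of $x$ therefore stays positive and ends at $S-j$ or higher.

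The rounds $t_j$ are distinct. They do not depend on the coins, because the sequence is fixed in advance. Hence

$$\mathbb E[S-c_T(x)]\le\sum_{j\ge1}(1-\gamma)^j\le1/\gamma.$$

By (19), the expected regret is at most $1/\gamma+\gamma T=2\sqrt T$. $\square$
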